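\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Step-Size Windows for Jacobian Characterizations of Strong Regularity in Composite Optimization}
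\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Strong regularity of a Karush-Kuhn-Tucker (KKT) point does not depend on the unit in which the cost is measured. We ask whether the same is true of its standard certificate, the nonsingularity of Clarke's generalized Jacobian of the proximal KKT equation, where a change of unit amounts to a change of the proximal step. The answer is negative. For every convex outer function and every KKT point, the steps that give a nonsingular generalized Jacobian form an open interval, and every open interval, including the empty one, occurs at a strongly regular point. At local minimizers, strong regularity is equivalent to nonsingularity for all small steps, with no assumption on the outer function beyond convexity. The same equivalence holds at all KKT points when that function is $\mathcal{C}^2$-cone reducible. A prescribed step, however, does not suffice. We construct an everywhere $\mathcal{C}^2$-cone reducible cone in $\R^5$ and a strongly regular global minimizer over it at which the usual generalized Jacobian contains a singular matrix, and we prove that five is the smallest possible dimension.
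\end{abstract}

\section{Introduction}\label{intro}

The subject of this paper is the {\em composite optimization} problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ \varphi(x):=h(x)+g(F(x))
\end{equation}
with $\mathcal{C}^2$-smooth $h:\R^n\to\R$ and $F:\R^n\to\R^m$ and with a proper lower semicontinuous (l.s.c.) convex function $g:\R^m\to\R\cup\{\infty\}$. Put $L(x,u):=h(x)+\la u,F(x)\ra$. Minimization of the perturbed cost $h(x)+g(F(x)+b)-\la a,x\ra$ leads to the {\em KKT system}
\begin{equation}\label{kkt}
\nabla_xL(x,u)=a,\qquad u\in\partial g(F(x)+b),
\end{equation}
whose solution mapping is denoted by $S_{\rm KKT}$. We fix a {\em KKT point} $(\bar x,\bar u)\in S_{\rm KKT}(0,0)$, where $\bar x$ need not be a minimizer, and write
\[
\bar y:=F(\bar x),\qquad H:=\nabla^2_{xx}L(\bar x,\bar u),\qquad A:=\nabla F(\bar x).
\]
The point is {\em strongly regular} \cite{Rob80} if the solution mapping $(a,b)\mapsto(d,w)$ of
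\begin{equation}\label{lin}
Hd+A^Tw=a,\qquad \bar u+w\in\partial g(\bar y+Ad+b)
\end{equation}
has a single-valued Lipschitzian localization around the origin. By Robinson's theorem, $S_{\rm KKT}$ then has such a localization as well.

For any step $\sigma>0$, the KKT points are the zeros of
\begin{equation}\label{Z}
Z_\sigma(x,u):=\left[\begin{array}{c}\nabla_xL(x,u)\\ \Prox_{\sigma g}(F(x)+\sigma u)-F(x)\end{array}\right].
\end{equation}
Nonsingularity of all matrices in Clarke's generalized Jacobian $\cJ Z_\sigma(\bar x,\bar u)$ is a basic hypothesis for semismooth Newton methods, and it implies strong regularity. Clarke's condition is not necessary for the Lipschitzian invertibility of general mappings \cite{KK02}, but for KKT systems the converse has been proved in many settings. For nonlinear programming it goes back to \cite{Koj80,JKT90}. At local minimizers it was obtained by Sun \cite{Sun06} for semidefinite programming and by Cui and Ding \cite{CD19} for composite matrix problems. Ouyang and Milzarek \cite{OM} treat strictly decomposable functions under a geometric condition on the support set, and Tang and Wang \cite{TW} treat $\mathcal{C}^2$-cone reducible functions under additional coderivative assumptions.

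Our starting point is the work of Mordukhovich, Tang, and Wang \cite{MTW}. Their Theorem~5.2 states that, at a local minimizer, strong regularity is equivalent to the nonsingularity of $\cJ Z_1(\bar x,\bar u)$, and also to the second-order qualification condition (SOQC) together with a strong second-order sufficient condition (SSOSC) built from their {\em second-order variational function} $\Gamma_g$. They assume a parabolic regularity condition (A1) and a condition (A2) on the Jacobians of $\Prox_g$. Assumption (A2) is not needed for the equivalence of strong regularity and the Aubin property; see \cite[Theorem~5.1]{MTW} and, for arbitrary KKT points over reducible sets, Ma and Sun \cite{MS}. Neither is it needed for the characterizations by quadratic bundles due to Gfrerer and Outrata \cite{GO26}. These results do not decide whether the Jacobian characterization survives without it.

There is a simple reason for doubt. Replacing $\varphi$ by $\sigma\varphi$ has no effect on strong regularity. But it turns $Z_1$ into $Z_\sigma$, up to linear changes of variables, and the convex hull in Clarke's construction is then taken in different coordinates. We therefore ask: {\em how does the Jacobian test depend on the unit of cost?} In other words, what is the {\em window}
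\[
\Sigma:=\big\{\sigma>0\;\big|\;\mbox{all matrices in }\cJ Z_\sigma(\bar x,\bar u)\mbox{ are nonsingular}\big\}\,?
\]
To our knowledge this set has not been studied. We prove that $\Sigma$ is always an open interval (Theorem~\ref{thm:window}) and that, at a strongly regular point, it has the following form.
\begin{center}
\begin{tabular}{lll}
\hline
Hypothesis & Window & Theorem\\
\hline
$\bar x$ is a local minimizer & $(0,\sigma_+)$, \ $0<\sigma_+\le\infty$ & \ref{thm:min}\\
$g$ is $\mathcal{C}^2$-cone reducible at $\bar y$ & $(0,\sigma_+)$, \ $0<\sigma_+\le\infty$ & \ref{thm:red}\\
$g^*$ is $\mathcal{C}^2$-cone reducible at $\bar u$ & $(\sigma_-,\infty)$, \ $0\le\sigma_-<\infty$ & \ref{thm:red}\\
none & any open interval, or $\emptyset$ & \ref{thm:ex}\\
\hline
\end{tabular}
\end{center}
The first line removes both (A1) and (A2) from the Jacobian characterization once the step is free, and it comes with explicit lower bounds on $\sigma_+$. The second and third lines do not require local optimality. Together they explain why the step is invisible in nonlinear, second-order cone, and semidefinite programming, where both $g$ and $g^*$ are reducible. Freedom of the step is indispensable: the theorem of \cite{Sun06} does not extend to all $\mathcal{C}^2$-cone reducible cones, and it first fails in dimension five (Theorems~\ref{thm:ex} and \ref{thm:four}).

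The proofs rest on the observation that Clarke's convex hull at step $\sigma$ consists of {\em resolvent averages}, in the sense of Bauschke, Moffat, and Wang \cite{BMW}, of the members of Rockafellar's quadratic bundle \cite{Roc23}. Such averages are monotone in $\sigma$. We combine this with the constancy of the Morse index, an idea that goes back to Kojima \cite{Koj80} for KKT systems and is developed for nonsmooth gradient mappings in \cite{GT}.

Section~\ref{sec:tools} develops the averaging calculus, and Section~\ref{sec:window} shows that the window is an interval. Local minimizers are treated in Section~\ref{sec:min} and reducible functions in Section~\ref{sec:red}. Section~\ref{sec:ex} contains the examples and the dimension bound, and Section~\ref{sec:end} lists some open questions.

We follow the notation of \cite{MTW,RW}. In particular, $\delta_C$, $\Pi_C$, $\mathcal{T}_C$, and $\mathcal{N}_C$ are the indicator function, projection, tangent cone, and normal cone of a set $C$. The symbol $\partial_B$ denotes the set of limits of Jacobians of a Lipschitz mapping, and $\cJ=\conv\partial_B$. Symmetric matrices carry the semidefinite order $\preceq$. The {\em index} of a symmetric matrix or quadratic form is the number of its negative eigenvalues.

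\section{Basic Tools and Averages of Proximal Jacobians}\label{sec:tools}

This section describes how the Jacobians of a proximal mapping change with the step. To a symmetric matrix $U$ with $0\preceq U\preceq I$ we attach the subspace and the function
\[
\cL_U:=\{(Uz,z-Uz)\;|\;z\in\R^m\},\qquad f_U(v):=\sup_z\big\{2\la v,z\ra-\la Uz,z\ra\big\}-\|v\|^2.
\]
Then $\dom f_U=\rge U$, and $f_U(v)=\la v,(U^\dagger-I)v\ra=\la v,w\ra\ge0$ whenever $(v,w)\in\cL_U$. The zero set of $f_U$ is $\ker(I-U)$. The function $(U,v)\mapsto f_U(v)+\|v\|^2$ is l.s.c.\ and jointly convex, and conjugation gives
\begin{equation}\label{order}
U\preceq V\iff f_U\ge f_V.
\end{equation}
For $\sigma>0$, put $T_\sigma U:=U(U+\sigma(I-U))^{-1}$. Direct calculation shows that
\begin{equation}\label{T}
\cL_{T_\sigma U}=\{(v,\sigma w)\;|\;(v,w)\in\cL_U\},\qquad f_{T_\sigma U}=\sigma f_U,\qquad T_\sigma T_\tau=T_{\sigma\tau}.
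\end{equation}
Thus $T_\sigma$ preserves the order $\preceq$ and the kernels of $U$ and $I-U$.

The mapping $\Prox_g$ is the nonexpansive gradient of a convex function, so its Jacobians are symmetric and lie between $0$ and $I$. Its graph is the image of $\gph\partial g$ under $(y,u)\mapsto(y+u,y)$, and a Lipschitz mapping is differentiable exactly where the tangent cone to its graph is a subspace. This gives the following known fact; cf.\ \cite[Section~3]{GO22}.

\medskip
{\bf(T)} For $u\in\partial g(y)$, the mapping $\Prox_g$ is differentiable at $y+u$ if and only if $\mathcal{T}_{\gph\partial g}(y,u)$ is a subspace. That subspace is then $\cL_U$ with $U=\nabla\Prox_g(y+u)$.
\medskip

Let $\cB:=\partial_B\Prox_g(\bar y+\bar u)$, which is nonempty and compact. Applying (T) to $g$ and to $\sigma g$, we obtain $\partial_B\Prox_{\sigma g}(\bar y+\sigma\bar u)=T_\sigma\cB$. Let $\cP$ be the convex and weak$^*$ compact set of probability measures on $\cB$, and define
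\[
R_\sigma(\nu):=T_{1/\sigma}\Big(\int_{\cB}T_\sigma U\,d\nu(U)\Big),\qquad\nu\in\cP.
\]
This matrix is continuous in $(\sigma,\nu)$, equals $U$ when $\nu$ is the Dirac measure at $U$, and satisfies
\begin{equation}\label{clarke}
\cJ\Prox_{\sigma g}(\bar y+\sigma\bar u)=\{T_\sigma R_\sigma(\nu)\;|\;\nu\in\cP\}.
\end{equation}
Assertion (i) below is the monotonicity of the resolvent average \cite{BMW}, written so as to allow infinite values of the forms $f_U$.

\begin{lemma}\label{lem:avg}
For every $\nu\in\cP$, the following assertions hold:

{\bf(i)} $R_\sigma(\nu)\preceq R_\tau(\nu)$ whenever $\sigma<\tau$.

{\bf(ii)} If $\cB$ has a least element $U_0$, then $U_0\preceq R_\sigma(\nu)$. If it has a greatest element $\overline W$, then $R_\sigma(\nu)\preceq\overline W$.

{\bf(iii)} $\ker R_\sigma(\nu)\subset\ker U$ for every $U$ in the support of $\nu$.
\end{lemma}
\begin{proof}
For $\rho:=\tau/\sigma>1$ we have $(\rho-1)T_\rho U=\rho(\rho I-(\rho-1)U)^{-1}-I$. Matrix inversion is convex on positive-definite matrices, so Jensen's inequality yields $T_\rho(\int T_\sigma U\,d\nu)\preceq\int T_\tau U\,d\nu$. Applying $T_{1/\tau}$ gives (i). Assertion (ii) holds because $T_\sigma$ and integration preserve order. Assertion (iii) holds because the matrices $T_\sigma U$ are positive semidefinite and $T_\sigma$ preserves kernels.
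\end{proof}

In this notation, the second-order variational function of \cite{MTW,TW} is $\Gamma_g(\bar y,\bar u)=\min\{f_V\,|\,V\in\conv\cB\}$. Assumption (A2) of \cite{MTW} requires it to equal $f_{\overline W}$ for some $\overline W\in\cB$. By \eqref{order}, it reads as follows.

\medskip
{\bf(A2)} The set $\cB$ has a greatest element.
\medskip

SOQC is the condition $\ker A^T\cap D^*(\partial g)(\bar y,\bar u)(0)=\{0\}$. By \cite[Theorem~3.1]{GO26} it is equivalent to
\begin{equation}\label{soqc}
\ker A^T\cap\ker U=\{0\}\quad\mbox{for all }\ U\in\cB,
\end{equation}
and we use it only in this form. We also need the nonnegative l.s.c.\ functions
\[
q:=\min_{U\in\cB}f_U,\qquad q_\sigma(v):=\min_b\Big\{q(v+b)+\frac{\|b\|^2}{\sigma}\Big\},
\]
\[
\Gamma^\sigma:=\frac1\sigma\Gamma_{\sigma g}(\bar y,\sigma\bar u)=\min_{\nu\in\cP}f_{R_\sigma(\nu)}.
\]
They are even and homogeneous of degree two, and all the minima are attained. The next lemma identifies $\Gamma^\sigma$ as a proximal hull of $q$ in the sense of \cite[Example~1.44]{RW}.

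\begin{lemma}\label{lem:hull}
We have $\sigma\Gamma^\sigma+\|\cdot\|^2=(\sigma q+\|\cdot\|^2)^{**}$ and $q_\sigma\le\Gamma^\sigma\le q$. If $\la Hd,d\ra+q(Ad)>0$ for all nonzero $d$ in a subspace $X$, then for all small $\sigma$ the same is true with $q_\sigma$, and hence with $\Gamma^\sigma$, in place of $q$.
\end{lemma}
\begin{proof}
The function $\frac12(\sigma\Gamma^\sigma+\|\cdot\|^2)$ is the minimum of $\frac12(f_V+\|\cdot\|^2)$ over the compact convex set $\conv T_\sigma\cB$, so it is l.s.c.\ and convex. Its conjugate is $z\mapsto\frac12\max_V\la Vz,z\ra$. This maximum does not change if $V$ is restricted to $T_\sigma\cB$, and then it is the conjugate of $\frac12(\sigma q+\|\cdot\|^2)$. This proves the identity and $\Gamma^\sigma\le q$. For fixed $v$, the affine function $v'\mapsto\sigma q_\sigma(v)+2\la v,v'\ra-\|v\|^2$ minorizes $\sigma q+\|\cdot\|^2$, which gives $q_\sigma(v)\le\Gamma^\sigma(v)$.

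If the last assertion fails, there are $\sigma_k\downarrow0$, unit vectors $d_k\to d$ in $X$, and $b_k$ with $\la Hd_k,d_k\ra+q(Ad_k+b_k)+\|b_k\|^2/\sigma_k\le0$. Since $q\ge0$, we get $b_k\to0$. Lower semicontinuity yields $\la Hd,d\ra+q(Ad)\le0$, a contradiction.
\end{proof}

\section{Structure of the Window at Arbitrary KKT Points}\label{sec:window}

No assumptions beyond those of \eqref{prob} are made in this section. For $0\preceq U\preceq I$, put
\[
M(U):=\left[\begin{array}{cc}H-A^TA&A^T\\ A&-U\end{array}\right],\qquad\theta_U(d):=\la Hd,d\ra+f_U(Ad).
\]
The symmetric matrix $M(U)$ decreases as $U$ increases. The function $\theta_U$ is a quadratic form on its domain $X_U:=\{d\,|\,Ad\in\rge U\}$.

\begin{lemma}\label{lem:M}
{\bf(i)} We have $\sigma\in\Sigma$ if and only if $M(R_\sigma(\nu))$ is nonsingular for all $\nu\in\cP$.

{\bf(ii)} The matrix $M(U)$ is nonsingular if and only if $\ker A^T\cap\ker U=\{0\}$ and $\theta_U$ is nondegenerate on $X_U$. Its index is then $m$ plus the index of $\theta_U$.
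\end{lemma}
\begin{proof}
The mapping $Z_\sigma$ is differentiable at $(x,u)$ exactly when $\Prox_{\sigma g}$ is differentiable at $F(x)+\sigma u$. Hence $\cJ Z_\sigma(\bar x,\bar u)$ consists of the linear mappings
\begin{equation}\label{JZ}
(d,w)\mapsto\big(Hd+A^Tw,\ V(Ad+\sigma w)-Ad\big),\qquad V\in\cJ\Prox_{\sigma g}(\bar y+\sigma\bar u).
\end{equation}
Write $V=T_\sigma R$ with $R=R_\sigma(\nu)$, as in \eqref{clarke}. By \eqref{T}, the kernel of \eqref{JZ} is described by $Hd+A^Tw=0$ and $(Ad,w)\in\cL_R$, that is, by $M(R)(d,Ad+w)=0$. This proves (i).

For (ii), substitute $z=z_0+z_1+U^\dagger Ad$ with $z_0\in\ker U$ and $z_1\in\rge U$. The quadratic form of $M(U)$ at $(d,z)$ becomes
\[
\Big[\la Hd,d\ra+\la Ad,(U^\dagger-I)Ad\ra+2\la\Pi_{\ker U}Ad,z_0\ra\Big]-\la Uz_1,z_1\ra.
\]
The last term is negative definite on $\rge U$. By the inertia formula for bordered matrices \cite{CC84}, the bracket is nondegenerate if and only if $\Pi_{\ker U}A$ maps onto $\ker U$ and $\theta_U$ is nondegenerate on the kernel $X_U$ of this mapping. In that case its index exceeds the index of $\theta_U$ by $\dim\ker U$.
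\end{proof}

\begin{lemma}\label{lem:index}
{\bf(i)} If $\Sigma\ne\emptyset$, then $(\bar x,\bar u)$ is strongly regular.

{\bf(ii)} If $(\bar x,\bar u)$ is strongly regular, then the matrices $M(U)$, $U\in\cB$, are nonsingular and have the same index. In particular, SOQC holds.
\end{lemma}
\begin{proof}
Choose $\pi$ with $\nabla\pi(z)=\Prox_g(\bar y+\bar u+z)-\bar y$ and put
\[
\Psi(d,z):=\tfrac12\la(H-A^TA)d,d\ra+\la Ad,z\ra-\pi(z).
\]
System \eqref{lin} is equivalent to $\nabla\Psi(d,Ad+b+w)=(a+A^Tb,-b)$. Thus strong regularity means that $\nabla\Psi$ has a Lipschitzian local inverse at the origin. Moreover, $\partial_B(\nabla\Psi)(0)=M(\cB)$. To prove (i), rescale $\varphi$ so that $1\in\Sigma$ and use Lemma~\ref{lem:M}(i) together with Clarke's inverse function theorem \cite[Theorem~7.1.1]{Cla83}.

For (ii) we use two facts from \cite{Con78}. The Conley index is constant along a continuous family of flows with a common isolating neighborhood, and the Conley index of a hyperbolic rest point with unstable dimension $k$ is the pointed $k$-sphere. A closed ball is an isolating neighborhood for a gradient flow if it contains exactly one critical point and that point is interior. Indeed, a full orbit in the ball tends to this point in both time directions and is therefore constant.

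Take $c>0$ and a closed ball $O$ about the origin such that $\|\nabla\Psi(\xi)-\nabla\Psi(\xi')\|\ge c\|\xi-\xi'\|$ on $O$. For $\xi\in\operatorname{int}O$, the only critical point of $\Psi_\xi:=\Psi-\la\nabla\Psi(\xi),\cdot\ra$ in $O$ is $\xi$. Its Conley index for the flow of $-\nabla\Psi_\xi$ is thus independent of $\xi$. Suppose that $\nabla^2\Psi(\xi)$ exists. Its eigenvalues have modulus at least $c$. All convex combinations of $\Psi_\xi$ and $\frac12\la\nabla^2\Psi(\xi)(\cdot-\xi),\cdot-\xi\ra$ have gradients $\nabla^2\Psi(\xi)(\xi'-\xi)+o(\|\xi'-\xi\|)$ at $\xi'$, uniformly in the weights, so they have no other critical point in a common small ball about $\xi$. The Conley index is therefore the $k$-sphere, where $k$ is the index of $\nabla^2\Psi(\xi)$, and so $k$ does not depend on $\xi$. Since each $M(U)$ with $U\in\cB$ is a limit of such Hessians, (ii) follows.
\end{proof}

We can now prove the first main result.

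\begin{theorem}\label{thm:window}
At every KKT point of \eqref{prob}, the window $\Sigma$ is an open interval, possibly empty. If {\rm(A2)} holds and $\Sigma\ne\emptyset$, then $\Sigma$ is unbounded above.
\end{theorem}
\begin{proof}
Openness follows from Lemma~\ref{lem:M}(i) and the compactness of $\cP$. Fix $U\in\cB$, and let $k$ be the index of $M(U)$. The set $\cP$ is connected and contains the Dirac measure at $U$. Hence $M(R_\sigma(\nu))$ has index $k$ for all $\sigma\in\Sigma$ and $\nu\in\cP$. If $\sigma_1<\sigma<\sigma_2$ with $\sigma_1,\sigma_2\in\Sigma$, then Lemma~\ref{lem:avg}(i) gives
\[
M(R_{\sigma_2}(\nu))\preceq M(R_\sigma(\nu))\preceq M(R_{\sigma_1}(\nu)).
\]
The middle matrix has at least $k$ negative eigenvalues by the right inequality, and at least $n+m-k$ positive ones by the left inequality. It is thus nonsingular, and $\sigma\in\Sigma$. Under (A2), Lemma~\ref{lem:avg}(ii) allows us to use $M(\overline W)$ as the left matrix for every $\sigma>\sigma_1$.
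\end{proof}

The two ends of the window are exchanged by duality. Consider the {\em dual data}
\begin{equation}\label{dual}
\widetilde h(x,u):=-L(x,u),\qquad\widetilde F(x,u):=u,\qquad\widetilde g:=g^*,
\end{equation}
for which $((\bar x,\bar u),\bar y)$ is a KKT point.

\begin{proposition}\label{prop:dual}
The KKT point $((\bar x,\bar u),\bar y)$ for \eqref{dual} is strongly regular if and only if $(\bar x,\bar u)$ is, and its window is $\{1/\sigma\,|\,\sigma\in\Sigma\}$.
\end{proposition}
\begin{proof}
With parameters $(a_1,a_2,c)$, the linearized system for \eqref{dual} is
\[
-Hd-A^Tw'=a_1,\qquad v-Ad=a_2,\qquad\bar y+v\in\partial g^*(\bar u+w'+c).
\]
After eliminating $v$, this is \eqref{lin} with $w=w'+c$, $a=A^Tc-a_1$, and $b=a_2$, which proves the first claim. By Moreau's identity, $\cJ\Prox_{g^*/\sigma}(\bar u+\bar y/\sigma)$ consists of the matrices $I-V$ with $V$ as in \eqref{JZ}. The kernel equations for the dual data at step $1/\sigma$ are therefore $Hd+A^Tw=0$, $v=Ad$, and $(I-V)(w+v/\sigma)=w$. The last one means that $V(v+\sigma w)=v$, so we recover the kernel of \eqref{JZ}.
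\end{proof}

\section{Characterizations of the Window at Local Minimizers}\label{sec:min}

Here we show that SOQC and SSOSC describe exactly the Jacobian test, for every convex $g$ and every step. The first conclusion of the next lemma is essentially known from \cite{BR24,GO26,Roc23}. We give a direct proof, which also provides the estimate \eqref{kappa}.

\begin{lemma}\label{lem:min}
Let $\bar x$ be a local minimizer of \eqref{prob}, let $(\bar x,\bar u)$ be strongly regular, and let $\kappa>0$ be a Lipschitz constant of the localization of $S_{\rm KKT}$. Then $\la Hd,d\ra+q(Ad)>0$ for all $d\ne0$, and
\begin{equation}\label{kappa}
\la Hd,d\ra+q(Ad+b)\ge-\kappa\|b\|^2\quad\mbox{for all }\ d\in\R^n,\ b\in\R^m.
\end{equation}
\end{lemma}
\begin{proof}
Denote the localization by $(x(a,b),u(a,b))$. The set of multipliers at $\bar x$ is convex and $\bar u$ is isolated in it, so it equals $\{\bar u\}$. Consequently, $\mathcal{N}_{\dom g}(\bar y)\cap\ker A^T=\{0\}$. Let $x_k\to\bar x$ be local minimizers of the problems perturbed by $(a_k,b_k)\to0$. The qualification condition just obtained persists at $x_k$, so multipliers $u_k$ exist by \cite[Theorem~10.6]{RW}. They are bounded, because otherwise a cluster point of $u_k/\|u_k\|$ would violate that condition. Hence $u_k\to\bar u$, and $x_k=x(a_k,b_k)$ for large $k$.

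With zero parameters, this shows that $\bar x$ is the unique minimizer of $\varphi$ on some closed ball. The perturbed cost at $x(a,b)$ tends to $\varphi(\bar x)$ as $(a,b)\to0$, since $g$ is continuous along $\gph\partial g$. By lower semicontinuity, the minimizers of the perturbed cost over the ball tend to $\bar x$, and so they equal $x(a,b)$ for small $(a,b)$. It follows that $a\mapsto x(a,b)$ is monotone.

Let $U=\lim\nabla\Prox_g(z_k)\in\cB$ with $z_k\to\bar y+\bar u$. The mapping
\[
N(x,z):=\big(\nabla_xL(x,z-\Prox_g(z)),\ \Prox_g(z)-F(x)\big)
\]
is differentiable at $(\bar x,z_k)$ and has the Lipschitzian local inverse $(a,b)\mapsto(x(a,b),F(x(a,b))+b+u(a,b))$. Therefore the localization is differentiable at $N(\bar x,z_k)$, and its derivatives converge to the linear mapping that assigns to $(a,b)$ the unique solution $(d,w)$ of
\begin{equation}\label{limit}
Hd+A^Tw=a,\qquad(Ad+b,w)\in\cL_U.
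\end{equation}
Thus $\la a,d\ra\ge0$ in \eqref{limit} when $b=0$, and $\|w\|\le\kappa\|b\|$ when $a=0$. Every $d\in X_U$ solves \eqref{limit} with $b=0$ and suitable $w$ and $a$, and then $\theta_U(d)=\la a,d\ra\ge0$. By Lemmas~\ref{lem:M} and \ref{lem:index}, $\theta_U$ is nondegenerate, hence positive definite. This proves the first conclusion.

Now let $(d_b,w_b)$ solve \eqref{limit} with $a=0$. If $Ad+b\in\rge U$, then expanding around $d_b$ gives
\[
\la Hd,d\ra+f_U(Ad+b)=\la b,w_b\ra+\theta_U(d-d_b)\ge-\kappa\|b\|^2,
\]
which yields \eqref{kappa}.
\end{proof}

\begin{theorem}\label{thm:min}
Let $\bar x$ be a local minimizer of \eqref{prob}. Then the following assertions hold:

{\bf(i)} We have $\sigma\in\Sigma$ if and only if SOQC holds and
\begin{equation}\label{ssosc}
\la Hd,d\ra+\Gamma^\sigma(Ad)>0\quad\mbox{for all }\ d\ne0.
\end{equation}

{\bf(ii)} The point $(\bar x,\bar u)$ is strongly regular if and only if $\Sigma\ne\emptyset$. In this case $\Sigma=(0,\sigma_+)$ with $\sigma_+\ge1/\kappa$, where $\kappa$ is as in Lemma~{\rm\ref{lem:min}}.

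{\bf(iii)} If $(\bar x,\bar u)$ is strongly regular and $F$ is the identity, then $\Sigma$ contains every $\sigma>0$ with $\sigma H\preceq I$.
\end{theorem}
\begin{proof}
Suppose that SOQC and \eqref{ssosc} hold, and let $R=R_\sigma(\nu)$. Then $\ker A^T\cap\ker R=\{0\}$ by Lemma~\ref{lem:avg}(iii), and $\theta_R$ is positive definite. Lemma~\ref{lem:M} gives $\sigma\in\Sigma$. Local optimality is not used in this direction. Conversely, if $\sigma\in\Sigma$, then Lemma~\ref{lem:index} gives strong regularity and SOQC. By Lemma~\ref{lem:min}, $M(U)$ has index $m$ for $U\in\cB$. Since $\cP$ is connected, so does every $M(R_\sigma(\nu))$. All the forms $\theta_{R_\sigma(\nu)}$ are thus positive definite, which is \eqref{ssosc}.

Assume now strong regularity. If $\sigma<1/\kappa$ and $d\ne0$, then Lemma~\ref{lem:min} shows that $\la Hd,d\ra+q(Ad+b)+\|b\|^2/\sigma>0$ for every $b$. Since $\Gamma^\sigma\ge q_\sigma$, we obtain \eqref{ssosc}. Assertion (ii) follows from Theorem~\ref{thm:window} and Lemma~\ref{lem:index}(i).

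If $A=I$, then Lemma~\ref{lem:min} and lower semicontinuity give $\varepsilon>0$ with $q(d)\ge\varepsilon\|d\|^2-\la Hd,d\ra$. When $\sigma H\preceq I$, the right-hand side becomes convex after adding $\|d\|^2/\sigma$. By Lemma~\ref{lem:hull} it also minorizes $\Gamma^\sigma$, which proves (iii).
\end{proof}

For $\sigma=1$, condition \eqref{ssosc} is the SSOSC of \cite{MTW}, and the ``if'' part of (i) is \cite[Lemma~5.4]{MTW}, where (A1) and (A2) are assumed. The next theorem finds the exact replacement for these assumptions when the step is prescribed.

\begin{theorem}\label{thm:exact}
Fix $g$, a pair $(\bar y,\bar u)\in\gph\partial g$, and $\sigma>0$. Then the following are equivalent:

{\bf(i)} For all $h$ and $F$, the step $\sigma$ belongs to the window of every strongly regular KKT point $(\bar x,\bar u)$ such that $\bar x$ is a local minimizer and $F(\bar x)=\bar y$.

{\bf(ii)} The function $\sigma q+\|\cdot\|^2$ is convex.
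\end{theorem}
\begin{proof}
By Lemma~\ref{lem:hull}, (ii) means that $\Gamma^\sigma=q$. It implies (i) by Lemma~\ref{lem:min} and Theorem~\ref{thm:min}(i). If (ii) fails, take a unit vector $v$ and $c\in\R$ with $\Gamma^\sigma(v)<c<q(v)$. Let $F$ be the identity and put
\[
H:=\ell(I-vv^T)-c\,vv^T,\qquad h(x):=\tfrac12\la H(x-\bar y),x-\bar y\ra-\la\bar u,x\ra.
\]
For large $\ell$ we have $\la Hd,d\ra+q(d)>0$ for all $d\ne0$. Otherwise unit vectors violating this inequality would accumulate at $\pm v$ and give $q(v)\le c$. By Lemma~\ref{lem:hull}, the inequality persists with $q_\tau$ for a small $\tau$. Hence $\tau\in\Sigma$ by the first part of the proof of Theorem~\ref{thm:min}, and $(\bar y,\bar u)$ is strongly regular.

To see that $\bar y$ is a local minimizer, consider
\[
\psi(x):=h(x)+\min_b\Big\{g(x+b)-\la\bar u,b\ra+\frac{\|b\|^2}{2\tau}\Big\}.
\]
Then $\psi\le\varphi$, $\psi(\bar y)=\varphi(\bar y)$, $\nabla\psi(\bar y)=0$, and $\partial_B(\nabla\psi)(\bar y)=\{H+(I-V)/\tau\,|\,V\in T_\tau\cB\}$. These matrices are positive definite because $\la(I-V)d,d\ra=f_V(Vd)+\|d-Vd\|^2\ge\tau q_\tau(d)$. Thus $\psi$ is convex near $\bar y$, and $\bar y$ locally minimizes $\varphi$. Since \eqref{ssosc} fails at $d=v$, we conclude that $\sigma\notin\Sigma$.
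\end{proof}

\section{Characterizations of Strong Regularity under Cone Reducibility}\label{sec:red}

We now drop local optimality and assume reducibility instead; see \cite[Definition~3.135]{BS00}.

\begin{definition}
A closed convex set $C$ is {\sc $\mathcal{C}^2$-cone reducible} at $\bar z\in C$ if it agrees near $\bar z$ with $\Xi^{-1}(K)$, where $K\subset\R^p$ is a pointed closed convex cone and $\Xi$ is a $\mathcal{C}^2$-smooth mapping with $\Xi(\bar z)=0$ and $\nabla\Xi(\bar z)$ surjective. The function $g$ has this property at $\bar y$ if $\epi g$ has it at $\bar z=(\bar y,g(\bar y))$.
\end{definition}

Given such a reduction of $\epi g$, let $\eta\in K^\circ$ be determined by $\nabla\Xi(\bar z)^T\eta=(\bar u,-1)$, and put
\[
\widehat v:=(v,\la\bar u,v\ra),\qquad Bv:=\nabla\Xi(\bar z)\widehat v,\qquad Q(v):=\big\la\nabla^2\la\eta,\Xi\ra(\bar z)\widehat v,\widehat v\big\ra.
\]
The next lemma is a change of coordinates for the limiting tangent spaces of \cite{GO22}.

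\begin{lemma}\label{lem:red}
If $g$ is $\mathcal{C}^2$-cone reducible at $\bar y$, then
\begin{equation}\label{chain}
\{f_U\;|\;U\in\cB\}=\{Q+f_V\circ B\;|\;V\in\partial_B\Pi_K(\eta)\}.
\end{equation}
If $g=\delta_C$ and $(\Xi,K)$ reduces $C$ itself at $\bar z=\bar y$, then \eqref{chain} holds with $\widehat v:=v$ and $\nabla\Xi(\bar y)^T\eta=\bar u$.
\end{lemma}
\begin{proof}
Add affine components to $\Xi$ to obtain a local diffeomorphism $\Theta$ that sends $\bar z$ to $0$ and $\epi g$ to $K':=K\times\R^{m+1-p}$. Let $e_g$ be the Moreau envelope of $g$. The $\mathcal{C}^1$-smooth function $\gamma(y,u):=e_g(y+u)-\frac12\|u\|^2$ equals $g(y)$ on $\gph\partial g$, and its derivative at $(\bar y,\bar u)$ is $(v,w)\mapsto\la\bar u,v\ra$. Hence
\[
\mathcal{E}(y,u,\lambda):=\big(\Theta(z),\ \lambda\nabla\Theta(z)^{-T}(u,-1)\big),\qquad z:=(y,\gamma(y,u)),
\]
is a $\mathcal{C}^1$-smooth embedding near $(\bar y,\bar u,1)$. It maps $\gph\partial g\times\R$ locally onto a neighborhood of $(0,(\eta,0))$ in $\gph\mathcal{N}_{K'}$. Its derivative transports tangent cones, and therefore also limits of tangent subspaces. By (T), the derivative at $(\bar y,\bar u,1)$ maps the family $\{\cL_U\times\R\,|\,U\in\cB\}$ onto the family $\{\cL_{\diag(V,I)}\,|\,V\in\partial_B\Pi_K(\eta)\}$. The image $(\xi,\zeta)$ of $(v,w,\ell)$ satisfies
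\[
\xi=\nabla\Theta(\bar z)\widehat v,\qquad\nabla^2\la\eta,\Xi\ra(\bar z)\widehat v+\nabla\Theta(\bar z)^T\zeta=(w,0)+\ell(\bar u,-1).
\]
Since $v\mapsto\xi$ is injective, we have $v\in\rge U$ if and only if $Bv\in\rge V$. Taking the inner product of the second equation with $\widehat v$ gives $\la v,w\ra=Q(v)+\la\xi,\zeta\ra$, which is \eqref{chain}. For sets, use the same argument with $\mathcal{E}(y,u):=(\Theta(y),\nabla\Theta(y)^{-T}u)$.
\end{proof}

\begin{theorem}\label{thm:red}
Let $(\bar x,\bar u)$ be any KKT point of \eqref{prob}.

{\bf(i)} If $g$ is $\mathcal{C}^2$-cone reducible at $\bar y$, then $(\bar x,\bar u)$ is strongly regular if and only if $\Sigma=(0,\sigma_+)$ for some $\sigma_+\in(0,\infty]$.

{\bf(ii)} If $g^*$ is $\mathcal{C}^2$-cone reducible at $\bar u$, then $(\bar x,\bar u)$ is strongly regular if and only if $\Sigma=(\sigma_-,\infty)$ for some $\sigma_-\in[0,\infty)$.

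{\bf(iii)} If the hypothesis of {\rm(i)} holds together with either {\rm(A2)} or the hypothesis of {\rm(ii)}, then strong regularity is equivalent to $\Sigma=(0,\infty)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:index}(i), Theorem~\ref{thm:window}, and Proposition~\ref{prop:dual}, it suffices to show that $\Sigma$ contains all small steps when $g$ is reducible and the point is strongly regular. In this case SOQC holds, and the forms $\theta_U$, $U\in\cB$, are nondegenerate with a common index $j$. By Lemma~\ref{lem:red}, they are
\[
\theta_U(d)=G(d)+f_V(BAd),\qquad\mbox{where }\ G(d):=\la Hd,d\ra+Q(Ad).
\]
Since $K$ is pointed, $\eta$ is a limit of interior points of $K^\circ$, and so $0\in\partial_B\Pi_K(\eta)$. By \eqref{order}, the corresponding matrix $U_0$ is the least element of $\cB$. The form $\theta_{U_0}$ is the restriction of $G$ to $\ker BA$.

Choose a $j$-dimensional subspace $X_-\subset\ker BA$ on which $G$ is negative definite, and let $X_+$ be its $G$-orthogonal complement. Then $\R^n=X_-\oplus X_+$, and for every $U\in\cB$ we have
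\[
\theta_U(d_-+d_+)=G(d_-)+\theta_U(d_+),\qquad d_\pm\in X_\pm.
\]
The first summand already accounts for the whole index of $\theta_U$. Thus $\theta_U>0$ on $X_+\setminus\{0\}$ for all $U\in\cB$.

By Lemma~\ref{lem:hull}, for all small $\sigma$ and all $R=R_\sigma(\nu)$, we have $\theta_R>0$ on $X_+\setminus\{0\}$. By Lemma~\ref{lem:avg}(ii), we also have $\theta_R\le\theta_{U_0}<0$ on $X_-\setminus\{0\}$. Hence $\theta_R$ is negative definite on the first summand of $X_R=X_-\oplus(X_R\cap X_+)$ and positive definite on the second, so it is nondegenerate. Lemmas~\ref{lem:avg}(iii) and \ref{lem:M} now give $\sigma\in\Sigma$.
\end{proof}

\section{Proper Windows and Their Minimal Dimension}\label{sec:ex}

It remains to see whether the endpoints of the window can be finite and positive. We first express the Jacobians of a projection at the vertex of a cone through those at its nonzero points. For a pointed closed convex cone $K\subset\R^p$ and $\eta\in K^\circ$, put $E:=K\cap\eta^\perp$. Let $\cF$ be the family consisting of $\{0\}$ and of the subspaces
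\[
\ker(I-V)\quad\mbox{with}\quad V\in\partial_B\Pi_K(x+\eta),\quad0\ne x\in E.
\]

\begin{lemma}\label{lem:vertex}
The orthogonal projectors onto the members of $\cF$ belong to $\partial_B\Pi_K(\eta)$, and every element of $\partial_B\Pi_K(\eta)$ lies below one of them. Consequently, for $g=\delta_K$ and $(\bar y,\bar u)=(0,\eta)$, the function $q$ is the indicator of the union of $\cF$, and {\rm(A2)} holds if and only if $\cF$ has a largest member.
\end{lemma}
\begin{proof}
The set $\gph\mathcal{N}_K$ is invariant under $(x,u)\mapsto(tx,u)$ for $t>0$. By (T) and \eqref{T},
\begin{equation}\label{scale}
\partial_B\Pi_K(tx+u)=T_{1/t}\,\partial_B\Pi_K(x+u)\quad\mbox{for }\ u\in\mathcal{N}_K(x).
\end{equation}
As $t\downarrow0$, the matrix $T_{1/t}V$ tends to the projector onto $\ker(I-V)$. Together with $0\in\partial_B\Pi_K(\eta)$ and the closedness of $\gph\partial_B\Pi_K$, this gives the first claim.

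Now let $0\ne U=\lim U_k$ with $U_k=\nabla\Pi_K(x_k+\eta_k)$, $\eta_k\in\mathcal{N}_K(x_k)$, and $(x_k,\eta_k)\to(0,\eta)$. If $x_k=0$, then $U_k=0$, because $\Pi_K$ vanishes on the convex set $K^\circ$, which has nonempty interior. So we may assume that $t_k:=\|x_k\|>0$, that $x_k/t_k\to x\in E$, and that $V_k:=T_{t_k}U_k\to V$. By \eqref{scale}, $V\in\partial_B\Pi_K(x+\eta)$. Passing to the limit in the identity $(I-V_k)U_k=t_kV_k(I-U_k)$ gives $\rge U\subset\ker(I-V)$. Since $U\preceq I$, the matrix $U$ lies below the projector onto this subspace.
\end{proof}

The lemma suggests looking for a two-dimensional face $E$ whose two edges are flat in different directions. Put $c(t):=(3t-t^3)/2$ and
\[
\omega(t,s,r):=\frac{(s+c(t)r)^2}{2-t^2}+2c'(t)^2r^2,
\]
\[
D:=\big\{(t,s,r,\alpha)\;\big|\;|t|\le1,\ \ 50|r|\le s\le1,\ \ \omega(t,s,r)\le\alpha\le2\big\}.
\]
Let $\cK:=\R_+(\{1\}\times D)\subset\R^5$, with coordinates $(\rho,t,s,r,\alpha)$.

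\begin{lemma}\label{lem:cone}
The set $\cK$ is a pointed closed convex semialgebraic cone that is $\mathcal{C}^2$-cone reducible at every point. For $g=\delta_{\cK}$ and $(\bar y,\bar u)=(0,-e_5)$, we have
\begin{equation}\label{explicit}
q=\delta_{\{\alpha=0,\ |s|=|r|\}},\qquad\Gamma^\sigma=\frac{|s^2-r^2|}{\sigma}+\delta_{\{\alpha=0\}}.
\end{equation}
\end{lemma}
\begin{proof}
We first check that $\omega$ is convex on the prism $|t|\le1$, $50|r|\le s\le1$. Put $\ell:=s+c(t)r$, $k:=c'(t)r$, and $\lambda:=\ell/(2-t^2)$. Denoting derivatives along a straight line by dots, we have
\[
\ddot\ell=2\dot t\dot k+3tr\dot t^2,\qquad k\ddot k=-6tr\,\dot t\dot k-\tfrac92(1+3t^2)r^2\dot t^2.
\]
Therefore
\begin{align*}
\tfrac12\ddot\omega&=\frac{(\dot\ell+2\lambda t\dot t)^2}{2-t^2}+\lambda\ddot\ell+\lambda^2\dot t^2+2\dot k^2+2k\ddot k\\
&\ge2\dot k^2+2(\lambda-6tr)\dot t\dot k+\big(\lambda^2+3\lambda tr-9(1+3t^2)r^2\big)\dot t^2.
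\end{align*}
The last quadratic form in $(\dot k,\dot t)$ has determinant $\lambda^2+18\lambda tr-(18+90t^2)r^2$. On the prism we have $\lambda\ge24|r|$, so this determinant is at least $\lambda(\lambda-18|r|)-108r^2\ge0$. Thus $D$ is convex and compact, and $\cK$ is a pointed closed convex cone.

At its vertex, $\cK$ reduces to itself. Since $\omega<2$ on the prism, the constraints active at a point of $D$ are at most one bound on $t$, at most two sides of the triangle in $(s,r)$, and at most one bound on $\alpha$. Their gradients are linearly independent. Evaluated at $(t,s,r,\alpha)/\rho$, they reduce $\cK$ to an orthant at each nonzero point.

For $\eta=-e_5$, the face $E$ is generated by the points $x_t:=(1,t,0,0,0)$ with $|t|\le1$. At $x_t$, the constraint $\omega\le\alpha$ has gradient $\eta$ and multiplier $1$, while the other multipliers vanish. The greatest limiting Jacobian of the projection onto the orthant is then $\diag(0,1,\dots,1)$. By Lemma~\ref{lem:red}, $\partial_B\Pi_{\cK}(x_t+\eta)$ has a greatest element $V_t$, with
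\[
f_{V_t}(\dot\rho,\dot t,\dot s,\dot r,\dot\alpha)=2\omega(t,\dot s,\dot r)+\delta_{\{0\}}(\dot\alpha).
\]
Its zero set is $\{\dot\alpha=\dot s=\dot r=0\}$ for $|t|<1$ and $\{\dot\alpha=0,\ \dot s=\mp\dot r\}$ for $t=\pm1$. Lemma~\ref{lem:vertex} gives the formula for $q$.

Finally, use the coordinates $\xi_\pm:=(s\pm r)/\sqrt2$. The closed convex hull of the function $\xi_+^2+\xi_-^2+\delta_{\{\xi_+\xi_-=0\}}$ is $(|\xi_+|+|\xi_-|)^2$, and $2|\xi_+\xi_-|=|s^2-r^2|$. The formula for $\Gamma^\sigma$ follows from Lemma~\ref{lem:hull}.
\end{proof}

\begin{theorem}\label{thm:ex}
{\bf(i)} For every $\beta>0$, the origin is a global minimizer of the problem
\begin{equation}\label{example}
\min\ \alpha+\frac{\rho^2+t^2+2s^2-r^2}{2\beta}\quad\mbox{subject to}\quad(\rho,t,s,r,\alpha)\in\cK.
\end{equation}
The corresponding KKT point is strongly regular, and its window is $(0,\beta)$.

{\bf(ii)} Every open subinterval of $(0,\infty)$, including the empty one, is the window of a strongly regular KKT point of a quadratic program with a linear constraint in a semialgebraic convex cone.
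\end{theorem}
\begin{proof}
The cost is nonnegative on $\cK$, and the multiplier at the origin is $-e_5$. SOQC holds because $A=I$. By \eqref{explicit}, condition \eqref{ssosc} requires that
\[
\frac{\rho^2+t^2+s^2}{\beta}+\Big(\frac{s^2-r^2}{\beta}+\frac{|s^2-r^2|}{\sigma}\Big)>0\quad\mbox{for all }\ (\rho,t,s,r)\ne0.
\]
This holds if $\sigma<\beta$ and fails at $(0,0,0,1)$ otherwise. Theorem~\ref{thm:min} gives (i).

By Proposition~\ref{prop:dual}, the dual data of \eqref{example} with $\beta=1/\sigma_1$ have a strongly regular point with window $(\sigma_1,\infty)$. Take the separable sum of this problem and \eqref{example} with $\beta=\sigma_2$. Its KKT point is strongly regular, and its generalized Jacobian is the product of those of the summands. Its window is thus $(\sigma_1,\infty)\cap(0,\sigma_2)$, which is empty when $\sigma_1\ge\sigma_2$. The window $(0,\infty)$ occurs when minimizing $x^2$ over $\R_+$.
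\end{proof}

For $\beta=\sigma=1$, a singular matrix can be written down. The mean of the projectors onto $\{\alpha=0,\ s=\pm r\}$ is $V=\diag(1,1,\frac12,\frac12,0)$, and the mapping \eqref{JZ} annihilates $(e_4,e_4)$. Hence (A2) cannot be deleted from \cite[Theorem~5.2 and Corollary~5.1]{MTW}. Replacing $2s^2$ by $(1+\varepsilon)s^2$ in \eqref{example} leaves the window unchanged, which shows that the bound $\sigma H\preceq I$ in Theorem~\ref{thm:min}(iii) is sharp.

The phenomenon is not caused by infinite values of $g$. The cone $\cK$ is linearly isomorphic to the epigraph of a finite gauge on $\R^4$. By Lemma~\ref{lem:red}, at the origin and a suitable subgradient, its function $q$ is the indicator of a union of two hyperplanes. This union is then the zero set of $\Gamma_g$. So the remark after \cite[Proposition~3.3]{MTWtilt}, that $\Gamma_g$ is generalized quadratic for locally Lipschitzian reducible functions, does need (A2).

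Our last theorem shows that the example can be neither of smaller dimension nor smooth.

\begin{theorem}\label{thm:four}
Let $g=\delta_C$, where $C\subset\R^m$ is closed, convex, and $\mathcal{C}^2$-cone reducible at every point. Suppose that either

{\bf(a)} $m\le4$, or

{\bf(b)} $C$ is a pointed cone with nonempty interior whose boundary is $\mathcal{C}^2$-smooth away from the origin.

\noindent Then {\rm(A2)} holds at every point of $\gph\partial g$. Hence, for all $h$ and $F$, every strongly regular KKT point has the window $(0,\infty)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:red}(iii) and Lemmas~\ref{lem:red} and \ref{lem:vertex}, it suffices to show that $\cF$ has a largest member for a cone $K\subset\R^p$ to which $C$ reduces at a given point. Put $W:=\spn K\cap\eta^\perp$. For $u\in\mathcal{N}_K(x')$ and $t,t'>0$, we have $\Pi_K(tx'+t'u)=tx'$. Differentiating and passing to limits shows that $Vx=x$ and $V\eta=0$ for $x\in E$ and $V\in\partial_B\Pi_K(x+\eta)$. Thus $x\in\ker(I-V)\subset W$.

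If $E=\{0\}$, there is nothing to prove. If $\spn E=W\ne\{0\}$, then $\Pi_K=\Pi_W$ near $x+\eta$ for $x\in\operatorname{ri}E$, and $W$ is the largest member of $\cF$. In the remaining case $E\ne K$, and so
\begin{equation}\label{dims}
1\le\dim E<\dim W\le p-1.
\end{equation}
If $p\le3$, then $E$ is a ray and $W$ is a plane. The members of $\cF$ are among $\{0\}$, $\spn E$, and $W$, which are nested. This proves (A2) for any convex set at any point where it reduces to a cone in dimension at most three.

In case (a) it remains to consider $p=m=4$. Then $\Xi$ is a local diffeomorphism, so $K$ is reducible at all points near the origin and, by homogeneity, at all its points. At $x\ne0$ the tangent cone to $K$ contains the line $\R x$, so the new reduction has dimension at most three. By the previous paragraph, $\partial_B\Pi_K(x+\eta)$ has a greatest element $V_x$ for each nonzero $x\in E$. By \eqref{scale}, the subspace $S_x:=\ker(I-V_x)$ depends only on the ray through $x$, which settles the case $\dim E=1$. Otherwise \eqref{dims} gives $\dim E=2$ and $\dim W=3$. For $v\in E$ and $t\ge0$, we have $\Pi_K(x+\eta+tv)=x+tv$. The mean value theorem \cite[Proposition~2.6.5]{Cla83} yields $v\in\cJ\Pi_K(x+\eta)v$, so $\|v\|^2\le\la V_xv,v\ra$ and $v\in S_x$. Each $S_x$ therefore equals $\spn E$ or $W$, and a largest one exists.

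In case (b), we have $p\le1$ at nonzero points. At the vertex we take $K=C$ and may again assume \eqref{dims}. For $0\ne x\in E$, Lemma~\ref{lem:red} shows that $\partial_B\Pi_K(x+\eta)$ is a singleton $\{V_x\}$ and that $S_x$ is the kernel of the second fundamental form ${\rm II}_x\succeq0$ of the boundary on $\eta^\perp$. Fix $x^\circ\in\operatorname{ri}E$ and scale $x$ so that $x^\circ-x\in E$. The set $K+(x^\circ-x)$ lies in $K$ and touches its boundary at $x^\circ$. Hence ${\rm II}_{x^\circ}\preceq{\rm II}_x$, and so $S_x\subset S_{x^\circ}$.
\end{proof}

\section{Concluding Remarks and Open Questions}\label{sec:end}

The generalized Jacobian test depends on the unit of cost, and the units for which it succeeds form an interval. At local minimizers, SOQC and SSOSC characterize this test, and they characterize strong regularity once small steps are allowed. Under $\mathcal{C}^2$-cone reducibility, small steps detect strong regularity at every KKT point, whereas a prescribed step can fail from dimension five on.

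Two questions are left open. The empty window in Theorem~\ref{thm:ex}(ii) can be repaired by giving the two blocks different steps, and it would be useful to describe the strongly regular points that pass the test in {\em some} proximal metric. Also, Theorem~\ref{thm:window} relies on the symmetry of $M(U)$, and we do not know which sets of steps can occur for variational inequalities with nonsymmetric Jacobians.

\begin{thebibliography}{99}\small

\bibitem{BMW} H. H. Bauschke, S. M. Moffat, and X. Wang, {\em The resolvent average for positive semidefinite matrices}, Linear Algebra Appl. {\bf432} (2010), 1757--1771.

\bibitem{BR24} M. Benko and R. T. Rockafellar, {\em Primal-dual stability in local optimality}, J. Optim. Theory Appl. {\bf203} (2024), 1325--1354.

\bibitem{BS00} J. F. Bonnans and A. Shapiro, {\em Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{CC84} Y. Chabrillac and J.-P. Crouzeix, {\em Definiteness and semidefiniteness of quadratic forms revisited}, Linear Algebra Appl. {\bf63} (1984), 283--292.

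\bibitem{Cla83} F. H. Clarke, {\em Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{Con78} C. Conley, {\em Isolated Invariant Sets and the Morse Index}, CBMS Regional Conference Series 38, Amer. Math. Soc., 1978.

\bibitem{CD19} Y. Cui and C. Ding, {\em Nonsmooth composite matrix optimization: strong regularity, constraint nondegeneracy and beyond}, arXiv:1907.13253.

\bibitem{GO22} H. Gfrerer and J. V. Outrata, {\em On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives}, J. Math. Anal. Appl. {\bf508} (2022), 125895.

\bibitem{GO26} H. Gfrerer and J. V. Outrata, {\em Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles}, arXiv:2602.05684.

\bibitem{GT} A. Guerra and R. Tione, {\em Constancy of the index for gradient mappings}, preprint, 2025.

\bibitem{JKT90} H. Th. Jongen, D. Klatte, and K. Tammer, {\em Implicit functions and sensitivity of stationary points}, Math. Program. {\bf49} (1990), 123--138.

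\bibitem{KK02} D. Klatte and B. Kummer, {\em Nonsmooth Equations in Optimization}, Kluwer, 2002.

\bibitem{Koj80} M. Kojima, {\em Strongly stable stationary solutions in nonlinear programs}, in Analysis and Computation of Fixed Points, Academic Press, 1980, 93--138.

\bibitem{MS} J. Ma and D. Sun, {\em The Aubin property for generalized equations over $C^2$-cone reducible sets}, arXiv:2509.14194.

\bibitem{MTW} B. S. Mordukhovich, P. Tang, and C. Wang, {\em Complete characterizations of well-posedness in parametric composite optimization}, arXiv:2512.14124.

\bibitem{MTWtilt} B. S. Mordukhovich, P. Tang, and C. Wang, {\em Second-order characterizations of tilt stability in composite optimization}, arXiv:2507.11253.

\bibitem{OM} W. Ouyang and A. Milzarek, {\em Variational properties of decomposable functions. Part II: Strong second-order theory}, arXiv:2311.07276.

\bibitem{Rob80} S. M. Robinson, {\em Strongly regular generalized equations}, Math. Oper. Res. {\bf5} (1980), 43--62.

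\bibitem{Roc23} R. T. Rockafellar, {\em Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality}, Math. Program. {\bf198} (2023), 159--194.

\bibitem{RW} R. T. Rockafellar and R. J-B Wets, {\em Variational Analysis}, Springer, 1998.

\bibitem{Sun06} D. Sun, {\em The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications}, Math. Oper. Res. {\bf31} (2006), 761--776.

\bibitem{TW} P. Tang and C. Wang, {\em Perturbation analysis of a class of composite optimization problems}, arXiv:2401.10728.

\end{thebibliography}
\end{document}
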